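\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs,bm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\class}{\mathbb{C}(\bm{\alpha})}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\Iin}{\Theta_{\mathrm{in}}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[A Short Proof of Near Optimality of Matrix Sequential Tests]{A Short Proof of the Near Optimality of Matrix Sequential Tests for General Non-i.i.d.\ Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

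\begin{abstract}
Tartakovsky (2024) proved that the matrix sequential probability ratio test and its mixture and adaptive versions minimize the $r$th moment of the sample size, to first order, in general non-i.i.d.\ models. We derive all three results from one short argument. The lower bound compares two densities at a single deterministic time. The upper bound holds path by path: the sample size exceeds a deterministic quantity by at most the number of times a decision statistic falls behind its nominal growth. The indifference zone needs no separate treatment. The argument uses weaker conditions than those of the original theorems and also gives $L^r$ convergence of the normalized sample size.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Suppose that observations $X_1,X_2,\dots$ arrive one at a time and that one of several hypotheses about their law must be selected, quickly and with prescribed error probabilities. For two simple hypotheses and i.i.d.\ data, the problem is solved exactly by Wald's sequential probability ratio test (SPRT) \cite{Wald,WW}. Comparing several hypotheses in pairs leads to the matrix SPRT, studied by Armitage \cite{Armitage} and Lorden \cite{Lorden}. For composite hypotheses, the unknown parameter in the numerator of the likelihood ratio may be integrated out, as in Wald \cite{Wald}, or estimated from the preceding observations, as in Robbins and Siegmund \cite{RS}.

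The asymptotic theory for dependent data begins with Lai \cite{Lai}, who assumed $r$-quick convergence of the normalized log-likelihood ratio (LLR). Tartakovsky \cite{T98,T14} treated multiple simple and composite hypotheses, and Fellouris and Tartakovsky \cite{FT} worked with $r$-complete convergence in multichannel detection. Our subject is the main result of Tartakovsky \cite[Theorems 4.2, 5.2 and 5.4]{T24}: under conditions of $r$-complete type, the matrix SPRT and its mixture and adaptive versions asymptotically minimize the $r$th moment of the sample size at every parameter value. Recent general results on optimal sample sizes \cite{ARR,DS} concern the first moment for independent observations and do not cover this setting.

The proof in \cite{T24} is the only one known to us in this generality. Its lower bound changes measure at the stopping time. This brings in the running maximum of the LLR, which is controlled through the strong law and an auxiliary lemma. Its upper bounds start from a quoted moment inequality and are derived test by test. Both parts handle the indifference zone separately.

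In the present paper, we replace this scheme with two elementary arguments, each used once. The first changes measure at a \emph{fixed} time, so that the stopped likelihood ratio, the running maximum and the strong law all drop out. This device is not ours: Garivier and Kaufmann \cite[Lemma 3 and Theorem 4]{GK} used it for i.i.d.\ Gaussian data with an indifference zone, and we observe that it works in the general model. The second \emph{counts} the times at which a decision statistic is too small and applies the pigeonhole principle. Such counts are classical in the law of large numbers; see Hsu and Robbins \cite{HR}, Slivka and Severo \cite{SS}, and, for moment estimates, Estrada and H\"ogele \cite{EH}. Here the count takes the place of the last exit time used by Lai.

The two arguments prove Theorems \ref{t:lower} and \ref{t:upper}. Section \ref{s:three} deduces the three theorems of \cite{T24} in a few lines each. No result from the literature is used in these proofs.

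\section{Problem formulation}\label{s:pf}

Let $\Pb_\theta$, $\theta\in\Theta\subset\mathbb{R}^l$, be the possible laws of the observed sequence, and let $\Fc_n=\sigma(X_1,\dots,X_n)$. The restrictions of these laws to $\Fc_n$ are mutually equivalent and have densities
\[
p_{\theta,n}=\prod_{t=1}^n f_{\theta,t}(X_t\mid X_1,\dots,X_{t-1})
\]
with respect to a $\sigma$-finite measure. The LLR is $\lambda_{\theta,\vartheta}(n)=\log(p_{\theta,n}/p_{\vartheta,n})$. As usual, all statistics below are assumed measurable. We use one fact about change of measure, which follows by integrating over $A$: if laws $\Pb$ and $\Qb$ have densities $p_n$ and $q_n$ on $\Fc_n$, then
\begin{equation}\label{e:com}
A\in\Fc_n \ \text{ and }\ p_n\le c\,q_n \ \ \Pb\text{-a.s.\ on } A
\qquad\Longrightarrow\qquad \Pb(A)\le c\,\Qb(A).
\end{equation}

The parameter set is partitioned into nonempty sets $\Theta_0,\dots,\Theta_N$, $N\ge1$, and a possibly empty indifference zone $\Iin$. The hypotheses are $\Hyp_i:\theta\in\Theta_i$, and the indices $i,j$ always run over $\{0,\dots,N\}$. A test $\Dsf=(T,d)$ consists of a stopping time $T$ and an $\Fc_T$-measurable decision $d$, made on $\{T<\infty\}$. Given $\alpha_{ji}\in(0,1)$, put
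\[
\class=\bigl\{\Dsf:\ \Pb_\vartheta(d=i)\le\alpha_{ji}\ \text{ for all } j\ne i \text{ and } \vartheta\in\Theta_j\bigr\},
\qquad \amax=\max_{j\ne i}\alpha_{ji}.
\]
The goal is to attain $\inf_{\Dsf\in\class}\Eb_\theta[T^r]$ to first order as $\amax\to0$, for a given $r\ge1$ and every $\theta\in\Theta$.

The growth of the LLR is described by a time scale $\psi$ and a rate $I$, on which we keep the following assumptions of \cite{T24} throughout. The function $\psi:\mathbb{R}_+\to\mathbb{R}_+$ increases strictly to infinity, and its inverse $\Psi$ satisfies
\begin{equation}\label{e:Psi}
\lim_{s\to1}\,\lim_{t\to\infty}\Psi(st)/\Psi(t)=1 .
\end{equation}
The numbers $I(\theta,\vartheta)$, $\vartheta\ne\theta$, are positive and finite, and
\[
I_j=I_j(\theta):=\inf_{\vartheta\in\Theta_j}I(\theta,\vartheta)>0\qquad\text{for }\theta\notin\Theta_j .
\]

For $\theta\in\Theta_j$ we set $I_j=0$. With the convention $x/0=\infty$ for $x>0$, define
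\begin{equation}\label{e:K}
K=K_\theta(\bm\alpha)=\min_i\,\max_{j\ne i}\frac{|\log\alpha_{ji}|}{I_j}.
\end{equation}
Call the decision $i$ \emph{correct} at $\theta$ if $\theta\in\Theta_i\cup\Iin$. The inner maximum in \eqref{e:K} is finite exactly when $i$ is correct. In particular, for $\theta\in\Theta_i$ the minimum is attained at $i$. Hence, in the notation of \cite{T24}, $\Psi(K)$ equals $F_{i,\theta}(\bm\alpha)$ on $\Theta_i$ and $\min_iF_{i,\theta}(\bm\alpha)$ on $\Iin$. The optimality property to be proved for a test $(T_*,d_*)$ therefore reads, in both cases,
\begin{equation}\label{e:goal}
\inf_{\Dsf\in\class}\Eb_\theta[T^r]\ \sim\ \Psi(K)^r\ \sim\ \Eb_\theta[T_*^r]
\qquad\text{as }\amax\to0 .
\end{equation}
Definition \eqref{e:K} amounts to two statements, one for each bound:
\begin{align}
&\text{for every } i \text{ there is } j\ne i \text{ such that } KI_j\le|\log\alpha_{ji}|; \label{e:K1}\\
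&\text{there is a correct } i \text{ such that } KI_j\ge|\log\alpha_{ji}| \text{ for all } j\ne i. \label{e:K2}
\end{align}
By \eqref{e:K2}, $K\to\infty$ as $\amax\to0$. In Sections \ref{s:lower} and \ref{s:upper} the point $\theta\in\Theta$ is fixed.

\section{Asymptotic lower bounds for the sample size}\label{s:lower}

The lower bound needs only a one-sided weak law of large numbers.

\medskip
\noindent\textbf{R.} \emph{Right-tail condition.} For every $\vartheta\ne\theta$ and every $c>I(\theta,\vartheta)$,
\[
\Pb_\theta\{\lambda_{\theta,\vartheta}(n)>c\,\psi(n)\}\to0\qquad\text{as }n\to\infty .
\]

\begin{thm}\label{t:lower}
Under condition $\mathbf R$, for every $\gamma\in(0,1)$,
\begin{equation}\label{e:lower}
\sup_{\Dsf\in\class}\Pb_\theta\{T\le\Psi(\gamma^2K)\}\to0\qquad\text{as }\amax\to0 .
\end{equation}
Consequently, $\inf_{\Dsf\in\class}\Eb_\theta[T^r]\ge\Psi(K)^r(1+o(1))$ for every $r\ge1$.
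\end{thm}

\begin{proof}
For each $j$, fix $\vartheta_j\in\Theta_j$ as follows. If $\theta\in\Theta_j$, take $\vartheta_j=\theta$. Otherwise take any point with $I(\theta,\vartheta_j)<I_j/\gamma$. Let
\[
G_n=\bigl\{\lambda_{\theta,\vartheta_j}(n)\le I_j\psi(n)/\gamma\ \text{ for all } j\bigr\}.
\]
When $\vartheta_j=\theta$, the $j$th inequality reads $0\le0$, and condition $\mathbf R$ applies to the others. Thus $\Pb_\theta(G_n)\to1$.

Put $n=\lfloor\Psi(\gamma^2K)\rfloor$ and let $(T,d)\in\class$. Given $i$, choose $j$ by \eqref{e:K1}. On $G_n$ we have $\lambda_{\theta,\vartheta_j}(n)\le\gamma KI_j\le\gamma|\log\alpha_{ji}|$, that is, $p_{\theta,n}\le\alpha_{ji}^{-\gamma}p_{\vartheta_j,n}$. The event $\{T\le n,\,d=i\}$ belongs to $\Fc_n$, so \eqref{e:com} gives
\[
\Pb_\theta\bigl(\{T\le n,\,d=i\}\cap G_n\bigr)\le\alpha_{ji}^{-\gamma}\,\Pb_{\vartheta_j}(d=i)\le\amax^{1-\gamma}.
\]
Summing over $i$, we get
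\[
\Pb_\theta(T\le n)\le(N+1)\,\amax^{1-\gamma}+\Pb_\theta(G_n^c).
\]
This bound is the same for all tests in $\class$ and tends to $0$, which proves \eqref{e:lower}. Hence $\inf_{\Dsf\in\class}\Eb_\theta[T^r]\ge\Psi(\gamma^2K)^r(1+o(1))$. Let $\gamma\uparrow1$ and use \eqref{e:Psi}.
\end{proof}

\begin{remark}
Condition $\mathbf{C}1$ of \cite{T24} requires the same convergence as $\mathbf R$, with $\max_{k\le n}\lambda_{\theta,\vartheta}(k)$ in place of $\lambda_{\theta,\vartheta}(n)$. So Theorem \ref{t:lower} contains \cite[Theorem 3.1]{T24}.
\end{remark}

\section{Asymptotic optimality of a general matrix sequential test}\label{s:upper}

\subsection{The matrix test}

Let $\Qb_0,\dots,\Qb_N$ be arbitrary laws of the observed sequence with densities $q_{i,n}$ on $\Fc_n$. Put
\[
\hat p_{j,n}=\sup_{\vartheta\in\Theta_j}p_{\vartheta,n},\qquad Z_{ij}(n)=\log(q_{i,n}/\hat p_{j,n}).
\]
For thresholds $a_{ji}$, the matrix test $\Dsf_*=(T_*,d_*)$ stops at
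\begin{equation}\label{e:test}
T_*=\inf\bigl\{n\ge1:\ \text{there is } i \text{ with } Z_{ij}(n)\ge a_{ji}\text{ for all } j\ne i\bigr\}
\end{equation}
and takes such an $i$ as $d_*$, with ties broken by any rule. The three tests of \cite{T24} correspond to three choices of the laws $\Qb_i$.

\subsection{Error probabilities of the matrix test}

The next lemma is Wald's classical estimate.

\begin{lemma}\label{l:err}
For $j\ne i$ and $\vartheta\in\Theta_j$, we have $\Pb_\vartheta(d_*=i)\le e^{-a_{ji}}$.
\end{lemma}

\begin{proof}
On $A_n=\{T_*=n,\,d_*=i\}\in\Fc_n$ we have $p_{\vartheta,n}\le\hat p_{j,n}\le e^{-a_{ji}}q_{i,n}$. By \eqref{e:com}, $\Pb_\vartheta(A_n)\le e^{-a_{ji}}\Qb_i(A_n)$. Sum over the disjoint events $A_n$.
\end{proof}

As in \cite{T24}, we allow any thresholds for which
\begin{equation}\label{e:thr}
\Dsf_*\in\class\qquad\text{and}\qquad a_{ji}\sim|\log\alpha_{ji}|\ \text{ as }\amax\to0,\quad j\ne i .
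\end{equation}
By Lemma \ref{l:err}, $a_{ji}=|\log\alpha_{ji}|$ is one such choice.

\subsection{First-order asymptotic optimality of the matrix test}

The upper bound needs the following condition.

\medskip
\noindent\textbf{L.} \emph{Left-tail condition.} For every correct $i$, every $j\ne i$ and every $c<I_j$,
\[
\sum_{n=1}^\infty n^{r-1}\,\Pb_\theta\{Z_{ij}(n)<c\,\psi(n)\}<\infty .
\]

\noindent Note that $\theta\notin\Theta_j$, and hence $I_j>0$, for all the pairs $(i,j)$ in this condition.

\begin{thm}\label{t:upper}
Assume $\mathbf L$ and \eqref{e:thr}. For every $\gamma\in(0,1)$ there is a random variable $B$, not depending on $\bm\alpha$ or on the thresholds, such that $\Eb_\theta[B^r]<\infty$ and, for all sufficiently small $\amax$,
\begin{equation}\label{e:upper}
T_*\le\Psi(K/\gamma^2)+1+B .
\end{equation}
Consequently, $\Eb_\theta[T_*^r]\le\Psi(K)^r(1+o(1))$.
\end{thm}

\begin{proof}
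Call a time $n$ \emph{bad} if $Z_{ij}(n)<\gamma I_j\psi(n)$ for some correct $i$ and some $j\ne i$. Let $B\le\infty$ be the number of bad times. Since $k^r-(k-1)^r\le rk^{r-1}$ and the $k$th bad time is at least $k$,
\[
B^r\le r\sum_{k=1}^{B}k^{r-1}\le r\sum_{n=1}^\infty n^{r-1}\Ind{n\text{ is bad}} .
\]
The last sum has finite expectation by $\mathbf L$, so $\Eb_\theta[B^r]<\infty$.

Let $\amax$ be so small that $a_{ji}\le|\log\alpha_{ji}|/\gamma$ for all pairs $j\ne i$. Choose $i$ by \eqref{e:K2} and put $m=\lceil\Psi(K/\gamma^2)\rceil$. If $n\ge m$ is not bad, then
\[
Z_{ij}(n)\ge\gamma I_j\psi(n)\ge KI_j/\gamma\ge|\log\alpha_{ji}|/\gamma\ge a_{ji}\qquad\text{for all }j\ne i,
\]
and therefore $T_*\le n$. At least one of the $B+1$ times $m,\dots,m+B$ is not bad, which proves \eqref{e:upper}. By Minkowski's inequality, $(\Eb_\theta[T_*^r])^{1/r}\le\Psi(K/\gamma^2)+O(1)$. Divide by $\Psi(K)$, let $\amax\to0$ and then $\gamma\uparrow1$, and use \eqref{e:Psi}.
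\end{proof}

The two bounds combine into the general optimality theorem.

\begin{thm}\label{t:main}
If $\mathbf R$ and $\mathbf L$ hold at $\theta$ and the thresholds satisfy \eqref{e:thr}, then \eqref{e:goal} holds at $\theta$.
\end{thm}

\begin{proof}
Since $\Dsf_*\in\class$, Theorems \ref{t:lower} and \ref{t:upper} give
\[
\Psi(K)^r(1+o(1))\le\inf_{\Dsf\in\class}\Eb_\theta[T^r]\le\Eb_\theta[T_*^r]\le\Psi(K)^r(1+o(1)).\qedhere
\]
\end{proof}

\begin{remark}
Under the same assumptions, $T_*/\Psi(K)\to1$ in $L^r(\Pb_\theta)$. Indeed, by \eqref{e:upper},
\[
\Bigl|\frac{T_*}{\Psi(K)}-1\Bigr|\le\frac{\Psi(K/\gamma^2)-\Psi(\gamma^2K)+1+B}{\Psi(K)}+\Ind{T_*\le\Psi(\gamma^2K)} .
\]
By \eqref{e:lower} and \eqref{e:Psi}, the $L^r$ norm of the right-hand side vanishes as $\amax\to0$ and then $\gamma\uparrow1$.
\end{remark}

\section{Asymptotic optimality for simple and composite hypotheses}\label{s:three}

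We now state the three theorems of \cite{T24} under their original convergence conditions. By Theorem \ref{t:main}, it is enough in each case to check $\mathbf R$ and $\mathbf L$.

\subsection{The matrix SPRT}

Let the hypotheses be simple, so that $\Theta_i=\{i\}$ and $\Iin=\varnothing$, and write $I_{ij}=I(i,j)$. The matrix SPRT is the test \eqref{e:test} with $\Qb_i=\Pb_i$, for which $Z_{ij}=\lambda_{i,j}$.

\begin{thm}[{\cite[Theorem 4.2]{T24}}]
Suppose that $\lambda_{i,j}(n)/\psi(n)\to I_{ij}$ $r$-completely under $\Pb_i$ for all $j\ne i$, that is,
\[
\sum_{n=1}^\infty n^{r-1}\,\Pb_i\bigl\{|\lambda_{i,j}(n)/\psi(n)-I_{ij}|>\varepsilon\bigr\}<\infty\qquad\text{for all }\varepsilon>0 .
\]
Then the matrix SPRT with thresholds \eqref{e:thr} satisfies \eqref{e:goal} under every hypothesis.
\end{thm}

\begin{proof}
At $\theta=i$ the only correct decision is $i$, and $I_j=I_{ij}$ for $j\ne i$. Convergence of the series gives $\mathbf L$. Its terms tend to $0$, which gives $\mathbf R$.
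\end{proof}

\subsection{The matrix mixture SPRT}

For composite hypotheses, \cite{T24} assumes the strong law
\begin{equation}\label{e:slln}
\lambda_{\theta,\vartheta}(n)/\psi(n)\to I(\theta,\vartheta)\quad\Pb_\theta\text{-a.s.},\qquad\text{for all }\vartheta\ne\theta .
\end{equation}
It implies convergence in probability, and hence $\mathbf R$ at every $\theta$.

Let $\pi$ be an everywhere positive prior on $\Theta$, that is, a probability measure that gives positive mass to every ball $\Gamma_{\delta,\theta}=\{\vartheta\in\Theta:|\vartheta-\theta|<\delta\}$. The matrix mixture SPRT is the test \eqref{e:test} with $q_{i,n}=\int_\Theta p_{\vartheta,n}\,\pi(\mathrm d\vartheta)$ for all $i$. Put
\[
Y_{j}^{\delta,\theta}(n)=\inf_{\vartheta\in\Gamma_{\delta,\theta}}\log(p_{\vartheta,n}/\hat p_{j,n}).
\]
Condition $\mathbf C2$ of \cite{T24}, with its two cases merged, requires that for every $\varepsilon>0$
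\begin{equation}\label{e:C2}
\lim_{m\to\infty}\limsup_{\delta\to0}\,\max_j\sup_{\theta\notin\Theta_j}\sum_{n\ge m}n^{r-1}\,
\Pb_\theta\bigl\{Y_j^{\delta,\theta}(n)<(I_j(\theta)-\varepsilon)\psi(n)\bigr\}=0 .
\end{equation}

\begin{thm}[{\cite[Theorem 5.2]{T24}}]
Under \eqref{e:slln} and \eqref{e:C2}, the matrix mixture SPRT with thresholds \eqref{e:thr} satisfies \eqref{e:goal} for every $\theta\in\Theta$, including $\theta\in\Iin$.
\end{thm}

\begin{proof}
Only $\mathbf L$ remains to be checked. Let $\theta\notin\Theta_j$ and $c=I_j-2\varepsilon$ with $\varepsilon>0$. By \eqref{e:C2}, there is $\delta>0$ for which the series in \eqref{e:C2} converges. Restricting the mixture to $\Gamma_{\delta,\theta}$, as in \cite{T24}, we obtain
\[
Z_{ij}(n)\ge Y_j^{\delta,\theta}(n)+\log\pi(\Gamma_{\delta,\theta})\ge Y_j^{\delta,\theta}(n)-\varepsilon\psi(n)
\]
for all $n$ beyond a nonrandom index. For these $n$, the inequality $Z_{ij}(n)<c\,\psi(n)$ implies $Y_j^{\delta,\theta}(n)<(I_j-\varepsilon)\psi(n)$. So the series in $\mathbf L$ converges as well.
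\end{proof}

\subsection{The adaptive matrix SPRT}

Let $\hat\theta_t\in\Theta$ be $\Fc_t$-measurable estimators, with $\hat\theta_0$ constant. The adaptive matrix SPRT is the test \eqref{e:test} in which every $\Qb_i$ is the law with conditional densities $f_{\hat\theta_{t-1},t}$. Thus
\[
q_{i,n}=\prod_{t=1}^nf_{\hat\theta_{t-1},t}(X_t\mid X_1,\dots,X_{t-1}),
\]
and $Z_{ij}=Z_j$ does not depend on $i$. Condition $\mathbf C3$ of \cite{T24} requires that for every $\varepsilon>0$
\begin{equation}\label{e:C3}
\lim_{m\to\infty}\max_j\sup_{\theta\notin\Theta_j}\sum_{n\ge m}n^{r-1}\,
\Pb_\theta\bigl\{Z_j(n)<(I_j(\theta)-\varepsilon)\psi(n)\bigr\}=0 .
\end{equation}

\begin{thm}[{\cite[Theorem 5.4]{T24}}]
Under \eqref{e:slln} and \eqref{e:C3}, the adaptive matrix SPRT with thresholds \eqref{e:thr} satisfies \eqref{e:goal} for every $\theta\in\Theta$, including $\theta\in\Iin$.
\end{thm}

\begin{proof}
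Condition \eqref{e:slln} gives $\mathbf R$, and \eqref{e:C3} with $\varepsilon=I_j-c$ gives $\mathbf L$.
\end{proof}

\section{Example: Testing for a normal mean}

This example, which is not needed for the proofs, shows that $\mathbf R$ and $\mathbf L$ can hold everywhere while \eqref{e:C2} fails. Let the $X_n$ be i.i.d.\ $\mathcal N(\theta,1)$ with $\theta\in\mathbb R$. Take $\Theta_0=(-\infty,0]$, $\Theta_1=[1,\infty)$, $\psi(t)=t$ and $\pi=\mathcal N(0,1)$. The LLR $\lambda_{\theta,\vartheta}(n)$ is normal with mean $nI(\theta,\vartheta)$ and variance $2nI(\theta,\vartheta)$, where $I(\theta,\vartheta)=(\theta-\vartheta)^2/2$. Hence $\mathbf R$ holds, and $I_j(\theta)=\operatorname{dist}(\theta,\Theta_j)^2/2$.

In terms of the sample mean $\bar X_n$, the mixture statistic is
\[
Z_{ij}(n)=nI_j(\bar X_n)-\frac12\log(1+n)-\frac{n\bar X_n^2}{2(1+n)} .
\]
Given $c<I_j(\theta)$, there is $\eta>0$ such that, for large $n$, the event $\{Z_{ij}(n)<cn\}$ is contained in $\{|\bar X_n-\theta|>\eta\}$. The latter has probability at most $2e^{-n\eta^2/2}$. So $\mathbf L$ holds, and \eqref{e:goal} follows for all $\theta\in\mathbb R$ and all $r\ge1$.

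On the other hand, $Y_0^{\delta,\theta}(n)\le\lambda_{\theta,0}(n)$. For $j=0$ and $\theta\ge1$, the probability in \eqref{e:C2} is therefore at least $\Phi(-\varepsilon\sqrt n/\theta)$, where $\Phi$ is the standard normal distribution function. For each $n$ this tends to $1/2$ as $\theta\to\infty$, so the supremum in \eqref{e:C2} is infinite for all $m$ and $\delta$.

\section{Concluding remarks}

1. The proof of Theorem \ref{t:main} uses neither almost sure convergence of the LLR nor uniformity in $\theta$. It also does not use continuity of $I$ or comparability of the numbers $|\log\alpha_{ji}|$, which are assumed in \cite{T24}. As in the original theorems, the conclusion holds for each fixed $\theta$.

2. The count $B$ explains why $r$-complete convergence can replace $r$-quick convergence. The $r$-quick condition controls the $r$th moment of the \emph{last} bad time. A test, however, needs only one good time after $m$ in order to stop. It is therefore enough to control the \emph{number} of bad times, and the $r$-complete series bounds the $r$th moment of that number directly.

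\end{document}
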